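\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\LL}{\mathrm L}
\newcommand{\id}{\mathrm I}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\vek}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}
\let\Re\relax\let\Im\relax
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
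\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Cutoff and dispersion in the splitting based dynamic iteration\\
for linear port-Hamiltonian systems on long time windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Peaceman--Rachford dynamic iteration for coupled linear port-Hamiltonian
systems without external input is studied on long time windows. Suppose that
the coupled system generates a contraction semigroup, and that the coupling
space is finite-dimensional or the orbits are relatively compact. For classical
solutions and square integrable starting values, the $k$th iterate at time $t$
is then, asymptotically in the quadratic mean, the solution cut off at the level
$k/t$ in the spectrum of an explicit self-adjoint operator. This gives the exact
asymptotic number of iterations per unit time for solutions that do not decay.
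For finite-dimensional coupling, all square integrable initial errors lead to
uniform convergence of the states on the whole half-line if and only if the
scattering function has no eigenvalue in an explicit two-parameter family of
functions. The exceptional case does occur.
\end{abstract}

\section{Introduction}

Dynamic iteration, or waveform relaxation, computes the trajectory of a coupled
system on a window $[0,T]$ by solving its subsystems repeatedly on that window.
The dependence of the effort on $T$ is a classical topic. On the half-line,
geometric convergence is governed by the spectral radius of a symbol on the
imaginary axis \cite{MiNe87}; see \cite{Le93} for estimates of useful window
lengths and \cite{Ne90} for the limitations of linear acceleration. For wave
equations, special transmission conditions give termination after a number of
steps proportional to $T$, see, e.g., \cite{GaHaNa03,GaKwMa14}. Recent work on
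the choice of parameters in Schwarz methods includes \cite{AlGaKw26,Ci26}.

Farkas, Jacob, Reis and Schmitz \cite{FJRS}, following the finite-dimensional
study \cite{BGJR}, applied the Peaceman--Rachford splitting in the form of Lions
and Mercier \cite{LiMe79} to coupled infinite-dimensional port-Hamiltonian
systems. On each fixed window on which a solution exists, they proved that a
certain error decreases and that the states converge uniformly. The window may
be arbitrarily long, and they suggest reading the parameter $\lambda$ of the
method as a time step \cite[Rem.~2.7]{FJRS}. This leads to a question which
seems not to have been asked: \emph{how far in time does one iteration get?}
Spectral radii do not answer it, since an undamped mode of the coupled system
gives the symbol the eigenvalue $1$.

We answer the question for classical solutions of coupled systems that generate
a contraction semigroup and have a finite-dimensional coupling space or
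relatively compact orbits. Throughout, there is no external input. From a square
integrable starting value, the undamped part of the solution is built up behind
fronts which are sharp in the quadratic mean. A front advances by at most
$2\lambda$ per iteration, and its exact speed is a quotient of stored energy and
signal power. Started from zero, no convex relaxation of the scheme is faster to
leading order.

We then ask whether square integrable errors disappear uniformly on
$[0,\infty)$. In a lossless system such an error keeps its $\LL^2$-norm, so that
it would have to disperse. For finite-dimensional coupling we show that it does,
except for an explicitly characterized class of systems, in which the iteration
merely translates certain errors.

Several tools are borrowed. The speed of a front is a time delay in the sense of
Wigner and Smith \cite{Sm60}, and the scaling limit is similar in spirit to the
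group velocity limit for quantum walks \cite{GrJaSc04}. Lemma~\ref{lem:zeno} is
a variant of the Zeno product formulas, see \cite{BeDaSa} and the references
there, and we claim no novelty for it. The characterization on the half-line
uses van der Corput averaging, an argument of Julia--Carath\'eodory type and
Privalov's sawtooth domains.

Section~\ref{sec:main} recalls the scheme and states the three main theorems.
Section~\ref{sec:back} lists the known results that are needed, and
Section~\ref{sec:symbol} analyses the error operator. The main theorems are
proved in Section~\ref{sec:proof}. Section~\ref{sec:ex} treats a string, the two
examples of \cite{FJRS}, and an exceptional system.

\section{Description of the scheme and main results}\label{sec:main}

As in \cite{FJRS}, the subsystems are collected in one block diagonal system
node. We set the external input to zero and omit the external output.

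\begin{assumption}[on the node]\label{ass:node}
$X$ and $U$ are separable complex Hilbert spaces, $S=\vek{A\&B}{C\&D}$ is a
system node on $(U,X,U)$ in the sense of \cite{St05}, and
$L\coloneqq\vek{A\&B}{-C\&D}$ is dissipative in $Z\coloneqq X\times U$. The
coupling operator $N_c\in\mathcal L(U)$ is dissipative.
\end{assumption}

We denote the main operator of $S$ by $A$ and its transfer function by $G$. The
coupled system is
\begin{equation}\label{eq:coupled}
\dot x=A\&B\vek xu,\qquad y\coloneqq C\&D\vek xu=N_cu,\qquad x(0)=\xi .
\end{equation}
Solutions are understood as generalized trajectories on every $[0,T]$. Put
\[
M\vek xu\coloneqq\begin{bmatrix}\dot x-A\&B\vek xu\\ C\&D\vek xu\end{bmatrix},
\qquad N\coloneqq\diag(0,-N_c),
\]
where the condition $x(0)=\xi$ is part of $\dom(M)$. Fix $\lambda>0$ and let
\[
K\coloneqq(\id+\lambda N_c)(\id-\lambda N_c)^{-1},\qquad
\cC\coloneqq(\id-\lambda N)(\id+\lambda N)^{-1}=\diag(\id,K).
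\]
For a starting value $v_0\in\LL^2_{\rm loc}([0,\infty);Z)$, the iteration of
\cite{FJRS} reads
\begin{equation}\label{eq:iter}
\vek{x_k}{u_k}=(\id+\lambda M)^{-1}v_k,\qquad
v_{k+1}=\cC\bigl(2\vek{x_k}{u_k}-v_k\bigr).
\end{equation}
It is causal, so the iterates do not depend on the window. We write
$\|\cdot\|_T$ for the $\LL^2$-norm on $[0,T]$ and $\|\cdot\|_2$ for that on
$[0,\infty)$. A solution of \eqref{eq:coupled} gives the fixed point
$v=\vek{x}{u+\lambda y}$, and $\|v-v_k\|_T$ is the decreasing error of
\cite[Thm.~2.4]{FJRS}.

The first two theorems need a further hypothesis.

\begin{assumption}[on the coupled system]\label{ass:closed}\leavevmode
\begin{enumerate}[(i)]
\item There are a generator $A_c$ of a contraction semigroup on $X$ and an
operator $F\colon\dom(A_c)\to U$, bounded in the graph norm, with the following
property. A pair $\vek xu$ lies in $\dom(S)$ and satisfies $C\&D\vek xu=N_cu$ if
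and only if $x\in\dom(A_c)$ and $u=Fx$. In this case $A\&B\vek xu=A_cx$.
\item $\dim U<\infty$, or all orbits of $\e^{tA_c}$ are relatively compact.
\end{enumerate}
\end{assumption}

For $\xi\in\dom(A_c)$ we then have the classical solution $x(t)=\e^{tA_c}\xi$,
and $v(t)=Vx(t)$ with
\[
Vx\coloneqq\vek{x}{(\id+\lambda N_c)Fx}.
\]
The spaces $X_\omega\coloneqq\ker(i\omega-A_c)$, $\omega\in\R$, of undamped
modes are mutually orthogonal and reduce the semigroup. Let $X_*$ be the
orthogonal complement of their sum. The \emph{cost operator} $W$ is the
self-adjoint operator in $X$ which is reduced by all these spaces and satisfies
\begin{equation}\label{eq:W}
\langle Wx,x'\rangle=\tfrac1{2\lambda}\langle Vx,Vx'\rangle
\quad(x,x'\in X_\omega),\qquad W=\tfrac1{2\lambda}\id\quad\text{on }X_* .
\end{equation}
Thus $W\ge\frac1{2\lambda}$. With $\xi$ we associate the finite measure
$\nu(\cdot)\coloneqq\lim_{t\to\infty}\|\e^{tA_c}\one_{(\cdot)}(W)\xi\|^2$ and
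the \emph{truncated solutions}
\[
\bar x_k(t)\coloneqq\e^{tA_c}\,\one_{[0,k/t]}(W)\,\xi,\qquad t>0 .
\]

\begin{theorem}[Cutoff]\label{thm:cutoff}
Let Assumptions \ref{ass:node} and \ref{ass:closed} hold, let $\xi\in\dom(A_c)$
and $v_0\in\LL^2([0,\infty);Z)$. Then:
\begin{enumerate}[a)]
\item $\displaystyle\lim_{T\to\infty}\ \sup_{k\ge0}\ \frac1T
\bigl(\|x_k-\bar x_k\|_T^2+\|v_k-V\bar x_k\|_T^2\bigr)=0$.
\item The measure $\nu$ has a finite first moment. If $T\to\infty$ and
$k/T\to\kappa\in[0,\infty)$, then
\[
\frac{\|v-v_k\|_T^2}T\to2\lambda\int(w-\kappa)_+\dd\nu(w),\qquad
\frac{\|x-x_k\|_T^2}T\to\int\Bigl(1-\frac\kappa w\Bigr)_+\dd\nu(w).
\]
\item Suppose that $x(t)\not\to0$ as $t\to\infty$, and let $0<\eps<1$. The least
$k=k_\eps(T)$ with $\|v-v_k\|_T\le\eps\|v-v_0\|_T$ satisfies
$k_\eps(T)/T\to\kappa_\eps$, where $\kappa_\eps>0$ is the unique solution of
$\int(w-\kappa_\eps)_+\dd\nu=\eps^2\int w\dd\nu$.
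\end{enumerate}
\end{theorem}

\begin{theorem}[No gain from recombination]\label{thm:opt}
In the situation of Theorem~\ref{thm:cutoff} let $v_0=0$, $T\to\infty$ and
$k/T\to\kappa\in[0,\infty)$. Let $\tilde v=\sum_{j<k}c_j(v_{j+1}-v_j)$, where
the numbers $c_j\in\C$ may depend on $T$ and satisfy $\sum_{j<k}|c_j|^2=O(T)$.
Then
\[
\|v-\tilde v\|_T^2=\|v-v_k\|_T^2+\|v_k-\tilde v\|_T^2+o(T).
\]
\end{theorem}

For decaying solutions $\nu=0$, and the appropriate question is that of uniform
convergence on $[0,\infty)$. On the open right half-plane $\C_+$ define the
\emph{scattering function}
\[
\Sigma(p)\coloneqq K(\id-\lambda G(p))(\id+\lambda G(p))^{-1},
\qquad\text{and put}\quad
\beta(\zeta)\coloneqq\frac1\lambda\,\frac{1-\zeta}{1+\zeta}.
\]
For $\tau>0$ and $p\in\C_+$ let $\sigma_\tau(p)$ be the solution of
\begin{equation}\label{eq:sigma}
\sigma=\exp\bigl(-\tau p-\tau\beta(\sigma)\bigr),\qquad|\sigma|<1 .
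\end{equation}
The right-hand side has modulus at most $\e^{-\tau\Re p}$. By Rouch\'e's theorem
there is exactly one solution, and it is simple. Hence $\sigma_\tau$ is
holomorphic.

\begin{theorem}[Convergence on the half-line]\label{thm:half}
Let Assumption~\ref{ass:node} hold with $\dim U<\infty$. The following are
equivalent.
\begin{enumerate}[(i)]
\item For every $\xi$, every solution of \eqref{eq:coupled} and every $v_0$ with
$v-v_0\in\LL^2([0,\infty);Z)$,
\[
\sup_{t\ge0}\|x(t)-x_k(t)\|\to0\qquad(k\to\infty).
\]
\item There are no $\tau\in(0,2\lambda)$ and $\omega_0\in\R$ such that
\begin{equation}\label{eq:exc}
\det\bigl(\sigma_\tau(p-i\omega_0)\id-\Sigma(p)\bigr)=0
\qquad\text{for all }p\in\C_+ .
\end{equation}
\end{enumerate}
If \eqref{eq:exc} holds for some such pair, then $A$ does not have compact
resolvent, and for every $\omega\in\omega_0+\frac{2\pi}\tau\mathbb Z$ the coupled
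system has a solution $\e^{i\omega t}\vek xu$ with $x\ne0$. In particular,
\textup{(i)} holds if $A$ has compact resolvent or if the coupled system has
only finitely many undamped frequencies.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Let $\xi\in X_\omega$ be an eigenvector of $W$, with $u=F\xi$ and
$y=N_cu$. Then
$0=\Re\langle A_c\xi,\xi\rangle\le\Re\langle y,u\rangle\le0$, so the eigenvalue is
\[
w=\frac{\|\xi\|^2+\|u\|^2+\lambda^2\|y\|^2}{2\lambda\|\xi\|^2}.
\]
In the quadratic mean, $x_k$ equals $x$ for $t<k/w$ and zero for $t>k/w$. So the
time step of the method is $1/w\le 2\lambda$, and $\kappa_\eps=(1-\eps^2)w$.
\item Convex combinations of $v_0,\dots,v_k$ have $c_j\in[0,1]$. Hence
Theorem~\ref{thm:opt} covers the Douglas--Rachford variant of \eqref{eq:iter}
and all other relaxations with parameters in $[0,1]$. Nothing is claimed when
$\sum|c_j|^2$ grows faster than $T$.
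\item Up to signs and the substitution $\e^{-\tau p}$, equation \eqref{eq:sigma}
is the one that describes Biane's free unitary Brownian motion at time
$2\tau/\lambda$ \cite{Bi97}. We make no use of this.
\end{enumerate}
\end{remark}

\section{Background on system nodes, contractions and boundary values}
\label{sec:back}

\paragraph{System nodes.}
Under Assumption~\ref{ass:node}, $L$ is maximal dissipative, $G(p)$ is monotone
for $p\in\C_+$, and $M$ is maximal monotone on each window
\cite[Rem.~4.3, Thm.~4.8]{FJRS}. In particular $\|\Sigma(p)\|\le1$. For
$q=\vek xu\in\dom(M)$ the state is continuous, and the dissipation inequality
gives $2\Re\langle q,Mq\rangle_T\ge\|x(T)\|^2-\|\xi\|^2$. One step of
\eqref{eq:iter} is jointly linear in $(v_k,\xi)$. Since $\cC$ is a contraction
and
$\|q+\lambda Mq\|_T^2-\|q-\lambda Mq\|_T^2=4\lambda\Re\langle q,Mq\rangle_T$,
it satisfies
\begin{equation}\label{eq:energy}
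\|v_{k+1}\|_T^2+2\lambda\|x_k(T)\|^2\le\|v_k\|_T^2+2\lambda\|\xi\|^2 .
\end{equation}

\paragraph{Contractions.}
Let $\Theta$ be a contraction on a Hilbert space and $|\mu|=1$. Then
$\ker(\mu-\Theta)$ reduces $\Theta$. By the mean ergodic theorem,
$\frac1n\sum_{j<n}(\bar\mu\Theta)^j$ converges strongly to the orthogonal
projection onto this space. The unitary dilation \cite{NaFo} provides measures
$\varrho_{g,g'}$ on the unit circle, absolutely continuous with respect to
$\varrho_{g,g}\ge0$, such that
\begin{equation}\label{eq:dil}
\langle\psi(\Theta)g,g'\rangle=\int\psi\dd\varrho_{g,g'},\qquad
\|\psi(\Theta)g\|^2\le\int|\psi|^2\dd\varrho_{g,g}
\end{equation}
for $\psi$ holomorphic near the closed disc. If $g$ is orthogonal to all
eigenvectors with unimodular eigenvalue, these measures have no atoms. By
Wiener's theorem, the Fourier coefficients of a measure without atoms tend to
zero in the quadratic Ces\`aro mean. The same statements hold for contraction
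semigroups.

\begin{lemma}\label{lem:wiener}
Under Assumption~\ref{ass:closed}, $\|F\e^{\cdot A_c}\xi\|_T^2=o(T)$ for all
$\xi\in X_*\cap\dom(A_c)$.
\end{lemma}
\begin{proof}
Put $\xi'=(\id-A_c)\xi\in X_*$. By Wiener's theorem,
$\|Y\e^{\cdot A_c}\xi'\|_T^2=o(T)$ for every bounded $Y$ of finite rank. If the
orbit is relatively compact, this extends to all bounded $Y$, because finite
rank projections approximate the identity uniformly on the orbit. Take
$Y=F(\id-A_c)^{-1}$.
\end{proof}

\paragraph{Boundary values.}
A bounded holomorphic function on $\C_+$ has nontangential limits almost
everywhere on $i\R$, and they are almost everywhere nonzero unless the function
vanishes. We also need the Luzin--Privalov theorem: a holomorphic function on a
Jordan domain with rectifiable boundary vanishes identically if it has
nontangential limit zero on a boundary set of positive outer length. See
\cite[Ch.~IX, X]{Go69}.

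\section{The error operator and its symbol}\label{sec:symbol}

Let $\Lambda$ and $\cQ$ be the linear maps $v_k\mapsto v_{k+1}$ and
$v_k\mapsto x_k$ in \eqref{eq:iter} for $\xi=0$. For any solution,
\begin{equation}\label{eq:error}
v-v_k=\Lambda^k(v-v_0),\qquad x-x_k=\cQ\Lambda^k(v-v_0).
\end{equation}
By \eqref{eq:energy}, $\|\Lambda f\|_T\le\|f\|_T$ and
$2\lambda\sup_t\|\cQ f(t)\|^2\le\|f\|_2^2$. Let $P_X\colon Z\to X$ be the
canonical projection, $E\coloneqq\diag(\id,0)$, and
\[
R(s)\coloneqq\bigl(\id+\lambda(sE-L)\bigr)^{-1},\qquad
\Theta(s)\coloneqq\cC(2R(s)-\id),\qquad Q(s)\coloneqq P_XR(s).
\]

\begin{lemma}\label{lem:symbol}
These functions are holomorphic for $\Re s>-1/\lambda$ and contractive for
$\Re s\ge0$. On $\LL^2([0,\infty);Z)$, the operators $\Lambda$ and $\cQ$ act on
Laplace transforms as multiplication by $\Theta$ and $Q$. Moreover,
\begin{equation}\label{eq:riccati}
Q=\tfrac12P_X(\id+\Theta),\qquad
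\Theta'=-\tfrac\lambda2(\id+\Theta)E(\id+\Theta).
\end{equation}
\end{lemma}
\begin{proof}
The first assertion holds because $L$ is maximal dissipative, $\id+\lambda sE$
is bounded and coercive for $\Re s>-1/\lambda$, and $sE-L$ is monotone for
$\Re s\ge0$. Let $q=\vek xu=(\id+\lambda M)^{-1}f$. Integration by parts gives
\[
\int_0^T\e^{-st}q(t)\dd t=R(s)\Bigl(\int_0^T\e^{-st}f(t)\dd t
+\lambda\vek{x(0)-\e^{-sT}x(T)}0\Bigr)
\]
for classical trajectories, and by approximation for generalized ones. For
$\xi=0$, $f\in\LL^2$ and $\Re s>0$ the state is bounded, and $T\to\infty$ yields
the second assertion. Finally, $\cC E=E\cC=E$ implies $2ER=E(\id+\Theta)$ and
$2\cC RE=(\id+\Theta)E$, while $\Theta'=-2\lambda\cC RER$.
\end{proof}

For $\Re p\ge0$ we call $(x,b,c)\in X\times U\times U$ a \emph{$p$-triple} if
there is $u$ such that $\vek xu\in\dom(S)$ and, with $y=C\&D\vek xu$,
\[
A\&B\vek xu=px,\qquad b=u+\lambda y,\qquad c=K(u-\lambda y).
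\]
For $p\in\C_+$, every $b$ belongs to exactly one $p$-triple, and $c=\Sigma(p)b$.

\begin{lemma}\label{lem:triple}
Let $\Re p\ge0$.
\begin{enumerate}[(i)]
\item $(x,b,c)$ is a $p$-triple if and only if $\Theta(p)\vek xb=\vek xc$.
Hence weak limits of $p_n$-triples with $p_n\to p$ are $p$-triples.
\item Let $|\mu|=1$, $\mu\ne-1$, $s=p+\beta(\mu)$ and $g=\vek{2x/(1+\mu)}b$.
Then $(x,b,\mu b)$ is a $p$-triple if and only if $\Theta(s)g=\mu g$. In this
case $Q(s)g=x$.
\item Every $p$-triple satisfies $4\lambda\Re p\,\|x\|^2\le\|b\|^2-\|c\|^2$. If
$(x',b',c')$ is an $ia$-triple with $a\in\R$ and $\|c'\|=\|b'\|$, then
\begin{equation}\label{eq:lagrange}
\langle b,b'\rangle-\langle c,c'\rangle=2\lambda(p-ia)\langle x,x'\rangle .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
By definition, the graph of $\Theta(s)$ consists of the pairs
\[
\vek{x+\lambda f}{u+\lambda y}\mapsto\vek{x-\lambda f}{K(u-\lambda y)},
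\qquad\vek xu\in\dom(S),\quad f=sx-A\&B\vek xu .
\]
Assertion (i) is the case $s=p$, $f=0$, and (ii) is the case $f=\beta(\mu)x$.
For (iii), consider on $\dom(S)$ the Hermitian form
\[
\mathfrak h(q,q')=\langle b,b'\rangle-\langle c,c'\rangle
-2\lambda\bigl(\langle A\&Bq,x'\rangle+\langle x,A\&Bq'\rangle\bigr),
\]
where $b=u+\lambda y$ and $c=K(u-\lambda y)$. Since $K$ is a contraction,
$\mathfrak h(q,q)\ge-4\lambda\Re\langle Lq,q\rangle\ge0$. This is the asserted
inequality. The primed triple has $\mathfrak h(q',q')=0$, so
$\mathfrak h(q,q')=0$ by the Cauchy--Schwarz inequality.
\end{proof}

The next two lemmas describe high powers of $\Theta$ near a point $i\omega$.

\begin{lemma}\label{lem:zeno}
Let $\omega\in\R$ and $|\mu|=1$. Let $P$ be the orthogonal projection onto
$\ker(\mu-\Theta(i\omega))$, and put $\cD\coloneqq\frac\lambda2|1+\mu|^2PEP$. If
$g=Pg$, $h_n\to0$ in $\R$ and $k_nh_n\to h\in\R$, then
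\[
\Theta(i\omega+ih_n)^{k_n}g-\mu^{k_n}\e^{-ih\cD}g\to0 .
\]
\end{lemma}
\begin{proof}
Write $z=ih_n$ and
$\bar\mu\Theta(i\omega+z)=\Theta_0+z\Theta_1+O(|z|^2)$. By \eqref{eq:riccati},
$P(\Theta_1+\cD)P=0$. The vectors $g_j=\e^{-jz\cD}g$, $0\le j\le k_n$, lie in a
compact subset of the range of $P$ that does not depend on $n$. Given $\eps>0$,
we can therefore fix $m$ such that $P_m\coloneqq\frac1m\sum_{l<m}\Theta_0^l$
satisfies $\|P_m(\Theta_1+\cD)g_j\|\le\eps$ for all $j$ and $n$. As a polynomial
in $\Theta_0$, the operator $\id-P_m$ is divisible by $\id-\Theta_0$. So there
is a bounded $Y$ with $(\id-\Theta_0)Y=(\id-P_m)(\Theta_1+\cD)$. Then
\[
\bar\mu\Theta(i\omega+z)(\id+zY)g_j-(\id+zY)g_{j+1}
=zP_m(\Theta_1+\cD)g_j+O(|z|^2)
\]
uniformly in $j$. Since $\Theta(i\omega+z)$ is a contraction, telescoping bounds
$\|\bar\mu^{k_n}\Theta(i\omega+z)^{k_n}g-g_{k_n}\|$ by $|h|\eps+o(1)$. Finally,
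$g_{k_n}\to\e^{-ih\cD}g$.
\end{proof}

For fixed $\tau\in\R$ we introduce the contractions
\[
\cM_{k,H}(\omega)\coloneqq\frac1H\int_0^H\e^{ih\tau}\,
\Theta(i\omega+ih/k)^k\dd h .
\]

\begin{lemma}\label{lem:flight}
Let $\dim U<\infty$, and let $g$ be orthogonal to all eigenvectors of
$\Theta(i\omega)$ with unimodular eigenvalue. Then
$\lim_{H\to\infty}\limsup_{k\to\infty}\|\cM_{k,H}(\omega)g\|=0$.
\end{lemma}
\begin{proof}
Write $\Theta=\Theta(i\omega)$ and $z=ih/k$ with $0\le h\le H$. Let $\psi_z$ be
the automorphism of the disc with $\beta\circ\psi_z=\beta+z$, that is,
\[
\psi_z(\zeta)=-1+\frac{1+\zeta}{1+\frac{\lambda z}2(1+\zeta)}
=\zeta-\tfrac{\lambda z}2(1+\zeta)^2+O(|z|^2).
\]
With $d(\zeta)\coloneqq\frac\lambda2|1+\zeta|^2$ it follows that
\begin{equation}\label{eq:psi}
\psi_z(\zeta)^j=\zeta^j\e^{-jzd(\zeta)}+O(1/k),\qquad|\zeta|=1,\ 0\le j\le k .
\end{equation}
By \eqref{eq:riccati}, $\Theta(i\omega+z)-\psi_z(\Theta)=zY+O(|z|^2)$, where
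$Y=\frac\lambda2(\id+\Theta)(\id-E)(\id+\Theta)$ has finite rank. Both operators
on the left are contractions, so
\[
\|\Theta(i\omega+z)^kg-\psi_z(\Theta)^kg\|
\le\frac Hk\sum_{j<k}\|Y\psi_z(\Theta)^jg\|+O(1/k).
\]
This tends to zero uniformly in $h$. Indeed, by \eqref{eq:dil} and
\eqref{eq:psi}, $\langle\psi_z(\Theta)^jg,g'\rangle$ equals
$\int\zeta^j\e^{-ird}\dd\varrho_{g,g'}+O(1/k)$ with $r=jh/k\in[0,H]$. Up to an
arbitrarily small error we may restrict $r$ to a finite grid, and Wiener's
theorem applies to each of the finitely many measures
$\e^{-ird}\varrho_{g,g'}$. Using \eqref{eq:dil} and \eqref{eq:psi} again, we get
\[
\limsup_{k\to\infty}\|\cM_{k,H}(\omega)g\|^2\le
\int\Bigl|\frac1H\int_0^H\e^{ih(\tau-d(\zeta))}\dd h\Bigr|^2\dd\varrho_{g,g}(\zeta).
\]
As $H\to\infty$, the right-hand side tends to $\varrho_{g,g}(\{d=\tau\})$. This
is zero, because the set has at most two points.
\end{proof}

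We now show that $\Lambda$ transports slowly modulated solutions. Let
Assumption~\ref{ass:closed} hold, and let $X^1$ be $\dom(A_c)$ with the graph
inner product. Then $\Delta\coloneqq W^{-1}$ is bounded, nonnegative and
self-adjoint on $X^1$. Let $(\cS_\kappa)$ be the unitary group on
$\LL^2(\R;X^1)$ which multiplies the Fourier transform $\hat\eta(h)$ by
$\e^{-i\kappa h\Delta}$. By the spectral theorem, $\cS_\kappa$ maps
$r\mapsto\chi(r,\Delta)\xi$ to $r\mapsto\chi(r-\kappa\Delta,\Delta)\xi$ for
bounded Borel functions $\chi$ of bounded support. For $\kappa\ge0$ it leaves
$\LL^2([0,\infty);X^1)$ invariant. For $\eta$ in this space put
\[
(J_T\eta)(t)\coloneqq V\e^{tA_c}\eta(t/T),\qquad\text{so that}\quad
\|J_T\eta\|_2\le\sqrt T\,\|V\|\,\|\eta\|_2 .
\]

\begin{proposition}\label{prop:transport}
Let $\eta\in\LL^2([0,\infty);X^1)$, $T\to\infty$ and
$k/T\to\kappa\in[0,\infty)$. Then
\[
\|\Lambda^kJ_T\eta-J_T\cS_\kappa\eta\|_2^2=o(T),\qquad
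\|J_T\eta\|_2^2-\|\Lambda^kJ_T\eta\|_2^2=o(T).
\]
\end{proposition}
\begin{proof}
Both left-hand sides are squares of seminorms in $\eta$ and are bounded by
$4T\|V\|^2\|\eta\|_2^2$. By density it suffices to treat $\eta=\chi(\cdot)\xi$
with $\chi\in\mathrm C_c^\infty(0,\infty)$ and with $\xi\in X_\omega$ or
$\xi\in X_*\cap X^1$. The second claim follows from the first once
$\|J_T\cS_\kappa\eta\|_2^2=\|J_T\eta\|_2^2+o(T)$ is known.

\emph{Step 1:} Let $\xi\in X_\omega$. The equation $K(u-\lambda y)=u+\lambda y$
is equivalent to $y=N_cu$. So Lemma~\ref{lem:triple} gives
$\ker(\id-\Theta(i\omega))=VX_\omega$. Let $\cD$ be as in Lemma~\ref{lem:zeno}
with $\mu=1$. For $x,x'\in X_\omega$, \eqref{eq:W} shows
\[
\langle\cD Vx,Vx'\rangle=2\lambda\langle x,x'\rangle=\langle V\Delta x,Vx'\rangle,
\]
that is, $\cD V=V\Delta$ on $X_\omega$. At the frequency $\omega+h/T$, the
Fourier transforms of $J_T\eta$ and $J_T\cS_\kappa\eta$ are therefore
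$T\hat\chi(h)V\xi$ and $T\hat\chi(h)\e^{-i\kappa h\cD}V\xi$. Thus the two
functions have equal norms, and
\[
\frac1T\|\Lambda^kJ_T\eta-J_T\cS_\kappa\eta\|_2^2=\frac1{2\pi}\int_\R
|\hat\chi(h)|^2\bigl\|\bigl(\Theta(i\omega+ih/T)^k-\e^{-i\kappa h\cD}\bigr)V\xi\bigr\|^2\dd h .
\]
This tends to zero by Lemma~\ref{lem:zeno} and dominated convergence.

\emph{Step 2:} Let $\xi\in X_*\cap X^1$, so that $\Delta\xi=2\lambda\xi$. Write
$V\e^{tA_c}\xi=\vek{x(t)}{b(t)}$ and $\chi_j(t)=\chi((t-2\lambda j)/T)$. The
function $\chi_j\vek x{Fx}$ has initial value zero. Applying $\id\pm\lambda M$
to it shows that
\[
f_j\coloneqq\vek{(\chi_j+\lambda\dot\chi_j)x}{\chi_jb}
\quad\text{satisfies}\quad
\Lambda f_j=\vek{(\chi_j-\lambda\dot\chi_j)x}{\chi_jb}.
\]
For $j\le k$ all these functions are supported in $[0,cT]$ with a fixed $c$.
Taylor's formula and Lemma~\ref{lem:wiener} give, uniformly in $j<k$,
\[
\|\Lambda f_j-f_{j+1}\|_2\le O(T^{-2})\|x\|_{cT}+O(T^{-1})\|b\|_{cT}=o(T^{-1/2}).
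\]
Hence $\|\Lambda^kf_0-f_k\|_2=o(\sqrt T)$. Moreover, $f_0-J_T\eta$ and
$f_k-J_T\cS_\kappa\eta$ have norm $o(\sqrt T)$. Finally, by
Lemma~\ref{lem:wiener}, both $\|J_T\eta\|_2^2$ and $\|J_T\cS_\kappa\eta\|_2^2$
equal $T\|\chi\|_2^2\lim_{t\to\infty}\|x(t)\|^2+o(T)$.
\end{proof}

\section{Proof of the main theorems}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
a) It suffices to consider sequences with $T\to\infty$ and
$k/T\to\kappa\in[0,\infty]$. Let $\eta=\one_{[0,1]}\xi$. Then $v=J_T\eta$ on
$[0,T]$, and
\begin{equation}\label{eq:profile}
(\cS_c\eta)(r)=\one_{[c/r,\infty)}(W)\xi,\qquad 0<r\le1,\ c\ge0 .
\end{equation}
Since $W$ has at most countably many eigenvalues, all of them positive,
$J_T\cS_{k/T}\eta=v-V\bar x_k$ almost everywhere on $[0,T]$. Also
$\|\Lambda^kv_0\|_2\le\|v_0\|_2$. For $\kappa<\infty$, \eqref{eq:error},
causality, Proposition~\ref{prop:transport} and the strong continuity of $\cS$
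now give $\|v_k-V\bar x_k\|_T=o(\sqrt T)$.

Let $\kappa=\infty$ and fix $c>0$. Eventually
$\|v-v_k\|_T\le\|v-v_{\lceil cT\rceil}\|_T$. By the finite case, both
$\|v-v_k\|_T$ and $\|v-V\bar x_k\|_T$ are at most
$\sqrt T\,\|V\|\,\|\one_{[c,\infty)}(W)\xi\|_{X^1}+o(\sqrt T)$. Letting
$c\to\infty$ gives the same conclusion.

For the states, note that $x_k=\frac12P_X(v_k+v_{k+1})$ and
$v_{k+1}-v_k=\Lambda^k(v_1-v_0)$. By \eqref{eq:energy}, $v_1\in\LL^2$. So
$\|x_k-P_Xv_k\|_2$ is bounded in $k$, and $P_XV\bar x_k=\bar x_k$.

b) By the proof of a) and \eqref{eq:profile},
\[
\frac1T\|v-v_k\|_T^2=\int_0^1
\bigl\|V\e^{rTA_c}\one_{[\kappa/r,\infty)}(W)\xi\bigr\|^2\dd r+o(1).
\]
Suppose first that $\xi=\xi_*+\sum\xi_\omega$ with $\xi_*\in X_*$ and finitely
many $\xi_\omega\in X_\omega$. Mixed terms of different frequencies tend to zero
by the Riemann--Lebesgue lemma. The $U$-component belonging to $\xi_*$ is
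negligible by Lemma~\ref{lem:wiener}, and its $X$-component is orthogonal to the
others. By \eqref{eq:W} the limit is therefore
\[
2\lambda\int_0^1\int_{[\kappa/r,\infty)}w\dd\nu(w)\dd r
=2\lambda\int(w-\kappa)_+\dd\nu(w).
\]
For general $\xi$, truncate the sum over $\omega$. The truncations converge in
$X^1$, so the integrals over $r$ converge uniformly in $T$, while the limits
converge monotonically. The case $\kappa=0$ gives
$2\lambda\int w\dd\nu\le\|V\|^2\|\xi\|_{X^1}^2$. For the states, $V$ is omitted,
and dominated convergence gives the limit
$\int_0^1\nu([\kappa/r,\infty))\dd r=\int(1-\kappa/w)_+\dd\nu(w)$.

c) Here $\nu\ne0$. The function $\kappa\mapsto\int(w-\kappa)_+\dd\nu$ is
continuous, tends to zero, and is strictly decreasing as long as it is positive.
Apply b) with $k=0$ and with values of $\kappa$ on either side of $\kappa_\eps$,
and use that $\|v-v_k\|_T$ decreases in $k$.
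\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $\eta=\one_{[0,1]}\xi$ and
$\eta_0(r)=\one_{[0,\infty)}(r)\one_{[0,1]}(r+\kappa\Delta)\xi$. Then
$\cS_\kappa\eta_0=\one_{[0,1]}\cS_\kappa\eta$. By
Proposition~\ref{prop:transport}, $f\coloneqq J_T\eta_0$ satisfies
\begin{equation}\label{eq:f}
\|\Lambda^kf-\one_{[0,T]}(v-v_k)\|_2^2=o(T),\qquad
\|f\|_2^2-\|\Lambda^kf\|_2^2=o(T).
\end{equation}
Since $v_0=0$, one step of \eqref{eq:iter} with initial value $c\xi$ maps a
function $g$ to $\Lambda g+cv_1$. So \eqref{eq:energy} yields
$\|\Lambda g+cv_1\|_2^2\le\|g\|_2^2+2\lambda|c|^2\|\xi\|^2$. As
$\tilde v=\sum_{j<k}c_j\Lambda^jv_1$, applying this $k$ times gives
\[
\|\alpha\Lambda^kf+\tilde v\|_2^2\le|\alpha|^2\|f\|_2^2+CT
\qquad\text{for all }\alpha\in\C,
\]
with $C$ independent of $\alpha$ and $T$. In particular,
$\|\tilde v\|_2^2\le CT$. Expanding the square and using \eqref{eq:f}, we get
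$\limsup\frac2T|\langle\Lambda^kf,\tilde v\rangle|\le C/|\alpha|$ for every
$\alpha\ne0$. Hence $\langle v-v_k,\tilde v\rangle_T=o(T)$. The same holds for
$v_k$ in place of $\tilde v$, which is the case $c_j=1$. So $v-v_k$ and
$v_k-\tilde v$ are orthogonal on $[0,T]$ up to $o(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Extend $\Lambda$ and $\cQ$ to $\LL^2(\R;Z)$ as Fourier multipliers. By
translation invariance and density, the operators $\cQ\Lambda^k$ remain
uniformly bounded from $\LL^2$ to the bounded continuous functions. In view of
\eqref{eq:error}, and since zero is a solution for $\xi=0$, (i) is equivalent to
\begin{equation}\label{eq:U}
\sup_{t\in\R}\|\cQ\Lambda^kf(t)\|\to0\qquad\text{for all }f\in\LL^2(\R;Z).
\end{equation}
For $\tau>0$ call $\omega\in\R$ \emph{$\tau$-resonant} if $\Theta(i\omega)$ has
an eigenvector $g$ with unimodular eigenvalue and
$2\lambda\|Q(i\omega)g\|^2=\tau\|g\|^2$. Steps 1 to 4 prove that (ii) implies
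(i).

\emph{Step 1: If for every $\tau>0$ the $\tau$-resonant frequencies form a null
set, then \eqref{eq:U} holds.}
We may assume that $\hat f$ is continuous with compact support. It suffices to
show that
\[
I_n\coloneqq\int_\R\e^{i\omega t_n}Q(i\omega)\Theta(i\omega)^{k_n}\hat f(\omega)\dd\omega\to0
\]
whenever $k_n\to\infty$ and $t_n/k_n\to\tau\in[-\infty,\infty]$. If
$|\tau|=\infty$, substitute $\omega+\pi/t_n$ for $\omega$. Since
$\|\Theta'\|\le2\lambda$ on $i\R$, this changes $\Theta^{k_n}$ by
$O(k_n/|t_n|)$, and so $I_n=-I_n+o(1)$. If $\tau$ is finite, substitute
$\omega+h/k_n$ and average over $h\in[0,H]$. With Fatou's lemma we obtain
\[
\limsup_n\|I_n\|\le\int_\R\limsup_k\|Q(i\omega)\cM_{k,H}(\omega)\hat f(\omega)\|\dd\omega .
\]
By dominated convergence it remains to show that, for almost every $\omega$,
\[
\lim_{H\to\infty}\limsup_k\|Q(i\omega)\cM_{k,H}(\omega)g\|=0
\qquad\text{for all }g\in Z.
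\]
The vectors $g$ with this property form a closed subspace. By
Lemma~\ref{lem:flight} we need only consider $g\in\ker(\mu-\Theta(i\omega))$
with $|\mu|=1$. For these, Lemma~\ref{lem:zeno} shows that the double limit is
$\|Q(i\omega)g'\|$, where $g'$ is the orthogonal projection of $g$ onto
$\ker(\tau-\cD)$. We have $g'=Pg'$ and, by \eqref{eq:riccati},
\[
2\lambda\|Q(i\omega)g'\|^2=\langle\cD g',g'\rangle=\tau\|g'\|^2 .
\]
If $\tau\le0$, this forces $Q(i\omega)g'=0$. If $\tau>0$, then $g'=0$ unless
$\omega$ is $\tau$-resonant.

\emph{Step 2: Resonances give boundary eigenvalues of $\Sigma$.}
Suppose that (i) fails. Then for some $\tau>0$ the $\tau$-resonant frequencies
have positive outer measure. For each of them choose an eigenpair $(\mu,g)$ as
in the definition. Since $Q(i\omega)g\ne0$, we have $\mu\ne-1$.
Lemma~\ref{lem:triple}\,(ii) yields an $ia$-triple $(x,b,\mu b)$ with $x\ne0$
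and
\begin{equation}\label{eq:res}
i\omega=ia+\beta(\mu),\qquad
\frac1\tau=\frac2{\lambda|1+\mu|^2}+\frac{\|b\|^2}{2\lambda\|x\|^2}.
\end{equation}
Let $\mathcal E$ be the set of real $a$ which admit a nonzero $ia$-triple of the
form $(x,0,0)$. It is countable, by \eqref{eq:lagrange} and separability. If
$b=0$ in \eqref{eq:res}, then $a\in\mathcal E$ and $\mu$ takes at most two
values. We discard these countably many $\omega$ and normalize $\|b\|=1$. Then
\eqref{eq:res} shows $\tau<2\lambda$.

Split the remaining frequencies into countably many classes, in each of which
$\|x\|$ and $|1+\mu|^{-1}$ are bounded and any two vectors $b,b'$ satisfy
$|\langle b,b'\rangle|\ge\frac12$. Within a class, \eqref{eq:lagrange} gives
$|\mu-\mu'|\le C|a-a'|$, and hence $|\omega-\omega'|\le C'|a-a'|$. Therefore the
set $\mathcal A$ of the numbers $a$ has positive outer measure. For each
$a\in\mathcal A$ fix one associated $(\mu,x,b)$.

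Let $m$ be the largest number of distinct eigenvalues of $\Sigma(p)$ for
$p\in\C_+$. The matrices $Y$ with at most $m$ distinct eigenvalues form a closed
set. By the Vandermonde factorization, such a matrix has exactly $m$ if and only
if $\det(\tr Y^{j+l})_{j,l=0}^{m-1}\ne0$. For $Y=\Sigma(p)$ this determinant is
bounded, holomorphic and not identically zero. After removing a null set from
$\mathcal A$, we may thus assume that $\mathcal A\cap\mathcal E=\emptyset$, and
that for $a\in\mathcal A$ the nontangential limit $\Sigma(ia)$ exists and has
exactly $m$ distinct eigenvalues.

For the $p$-triple $(\tilde x,b,\Sigma(p)b)$, Lemma~\ref{lem:triple}\,(iii)
gives $4\lambda\Re p\,\|\tilde x\|^2\le1$ and
$1-\langle\Sigma(p)b,\mu b\rangle=2\lambda(p-ia)\langle\tilde x,x\rangle$. The
right-hand side tends to zero as $p\to ia$ nontangentially. Since $\Sigma(ia)$
is a contraction, $\Sigma(ia)b=\mu b$.

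\emph{Step 3: These eigenvalues lie on one holomorphic branch.}
For $a\in\mathcal A$ we choose, from fixed countable families, an open disc
$O\ni\mu$ with $0,-1\notin\overline O$, an open ball $\mathcal B\ni\Sigma(ia)$
of matrices, and a number $\eps>0$, with two properties:
\begin{itemize}
\item every matrix in $\mathcal B$ with at most $m$ distinct eigenvalues has
exactly one of them in $O$ and none on $\partial O$;
\item $\Sigma(p)\in\mathcal B$ whenever $|\Im p-a|<\Re p<\eps$.
\end{itemize}
The first can be achieved because nearby matrices have an eigenvalue close to
each of the $m$ eigenvalues of $\Sigma(ia)$. Passing to a subset of positive
outer measure, we may assume that $O$, $\mathcal B$ and $\eps$ do not depend on
$a$ and that $\mathcal A$ has diameter less than $\eps$. Then
\[
\Omega\coloneqq\{p\mid\dist(\Im p,\mathcal A)<\Re p<\eps\}
\]
is a Jordan domain whose boundary is rectifiable and contains $i\mathcal A$.

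On $\Sigma^{-1}(\mathcal B)$ let $\Pi(p)$ be the Riesz projection of $\Sigma(p)$
belonging to $O$, and let $\sigma=\tr(\Sigma\Pi)/\tr\Pi$ be the eigenvalue in
$O$. Both are holomorphic. Their domain contains $\Omega$ and, for
$a\in\mathcal A$, the tip of every Stolz angle at $ia$. There they converge to
$\mu$ and to the Riesz projection $\Pi(ia)$ of $\Sigma(ia)$ at $\mu$. Unimodular
eigenvalues of a contraction are semisimple, so $(\Sigma-\sigma)\Pi$ has
nontangential limit zero on $i\mathcal A$. A nontangential approach in $\Omega$
is also nontangential in $\C_+$. By the Luzin--Privalov theorem,
$\Sigma\Pi=\sigma\Pi$ on $\Omega$, and by the identity theorem also in those
tips.

\emph{Step 4: The branch satisfies a differential equation.}
Fix $a\in\mathcal A$ and let $p\to ia$ in a Stolz angle. Then
$b_p\coloneqq\Pi(p)b\to b$, and there are $p$-triples $(x_p,b_p,\sigma(p)b_p)$.
Lemma~\ref{lem:triple}\,(iii) gives
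\begin{equation}\label{eq:julia}
(1-\bar\mu\sigma(p))\langle b_p,b\rangle=2\lambda(p-ia)\langle x_p,x\rangle
\end{equation}
and consequently, for $p$ close to $ia$,
\[
4\lambda\Re p\,\|x_p\|^2\le2|1-\bar\mu\sigma(p)|\,\|b_p\|^2\le C|p-ia|\,\|x_p\| .
\]
So $x_p$ is bounded. Each weak cluster point $\tilde x$ gives an $ia$-triple
$(\tilde x-x,0,0)$, and $a\notin\mathcal E$ forces $\tilde x=x$. Thus
\eqref{eq:julia} yields $\sigma(p)=\mu-\mu\delta(p-ia)+o(|p-ia|)$ with
$\delta\coloneqq2\lambda\|x\|^2$. Since this holds in every Stolz angle,
Cauchy's formula shows that $\sigma'(p)\to-\mu\delta$ nontangentially.

The second equation in \eqref{eq:res} reads $1/\tau=1/\delta-\mu\beta'(\mu)$.
Hence $\Phi(p)\coloneqq\sigma(p)\exp(\tau p+\tau\beta(\sigma(p)))$ has a
unimodular nontangential limit at $ia$, and
\[
\frac{\Phi'}\Phi=\frac{\sigma'}\sigma+\tau+\tau\beta'(\sigma)\sigma'
\to\tau\delta\Bigl(-\frac1\tau+\frac1\delta-\mu\beta'(\mu)\Bigr)=0 .
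\]
This holds for all $a\in\mathcal A$. By the Luzin--Privalov theorem, $\Phi$ is a
unimodular constant on $\Omega$, say $\e^{i\tau\omega_0}$. Since $|\sigma|\le1$,
we have $\Re\beta(\sigma)\ge0$ and thus $|\sigma|<1$. So
$\sigma(p)=\sigma_\tau(p-i\omega_0)$ on $\Omega$, and the identity theorem gives
\eqref{eq:exc}. Hence (ii) fails.

\emph{Step 5: \textup{(i)} implies \textup{(ii)}.}
Assume \eqref{eq:exc} with $0<\tau<2\lambda$. Put
\[
\mu(s)\coloneqq\e^{-\tau(s-i\omega_0)},\qquad\phi(s)\coloneqq s-\beta(\mu(s)),
\qquad\mathcal J\coloneqq\Bigl\{\omega\in\R\Bigm|
\cos^2\tfrac{\tau(\omega-\omega_0)}2>\tfrac\tau{2\lambda}\Bigr\}.
\]
For $\omega\in\mathcal J$ we have $\phi(i\omega)\in i\R$ and
$\phi'(i\omega)=1-\frac\tau{2\lambda}\cos^{-2}\frac{\tau(\omega-\omega_0)}2>0$.
Let $s=i\omega+r$ with small $r>0$, and $p=\phi(s)$. Then
$\Re p=\phi'(i\omega)r+O(r^2)>0$, and $\mu(s)=\sigma_\tau(p-i\omega_0)$ by
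\eqref{eq:sigma}. So \eqref{eq:exc} provides $p$-triples $(x_r,b_r,\mu(s)b_r)$
with $\|b_r\|=1$. They are bounded as $r\to0$, because
$4\lambda\Re p\,\|x_r\|^2\le1-\e^{-2\tau r}$. As $\dim U<\infty$, a weak cluster
point is a $\phi(i\omega)$-triple $(x,b,\mu(i\omega)b)$ with $\|b\|=1$. Here
$x\ne0$, since otherwise \eqref{eq:lagrange} would give
$\langle b_r,b\rangle=0$ for all small $r$. By Lemma~\ref{lem:triple}\,(ii),
$Q(i\omega)P(\omega)\ne0$, where $P(\omega)$ is the orthogonal projection onto
$\ker(\mu(i\omega)-\Theta(i\omega))$.

The mean ergodic theorem shows that $P(\cdot)$ is strongly measurable. By
separability there are $g\in Z$ and a bounded set $\mathcal J_0\subset\mathcal J$
of positive measure on which $Q(i\omega)P(\omega)g\ne0$. Define $f$ by
$\hat f(\omega)=\one_{\mathcal J_0}(\omega)P(\omega)g$. Then
\[
\Lambda^kf=\e^{ik\tau\omega_0}f(\cdot-k\tau),\qquad\cQ f\ne0,
\]
so \eqref{eq:U} fails.

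\emph{Step 6: The remaining assertions.}
We stay in the situation of Step 5. For
$\omega\in\omega_0+\frac{2\pi}\tau\mathbb Z\subset\mathcal J$ we have
$\mu(i\omega)=1$ and $\phi(i\omega)=i\omega$. The triple $(x,b,b)$ is then the
required undamped solution.

Suppose that $A$ has compact resolvent. Then $G$ and $\Sigma$ are meromorphic on
$\C$, and $\Sigma$, being bounded on $\C_+$, is holomorphic near $i\R$. By Step
5 there are unit vectors $b_\omega$ with
$\Sigma(\phi(i\omega))b_\omega=\mu(i\omega)b_\omega$ for $\omega\in\mathcal J$.
Let $\omega\to\omega_*\in\partial\mathcal J$ along a sequence for which
$b_\omega\to b_*$. The eigenvector $b_*$ of the contraction
$\Sigma(\phi(i\omega_*))$ spans a reducing subspace, and $\phi'(i\omega_*)=0$.
Hence
\[
(\mu(i\omega)-\mu(i\omega_*))\langle b_\omega,b_*\rangle
=\bigl\langle\bigl(\Sigma(\phi(i\omega))-\Sigma(\phi(i\omega_*))\bigr)b_\omega,b_*\bigr\rangle
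=O(|\omega-\omega_*|^2).
\]
This contradicts $\mu'(i\omega_*)\ne0$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A string cut into pieces}

Consider $z_{tt}=z_{\zeta\zeta}$ on $(0,\ell)$ with $z_t=0$ at both ends and
state $(z_t,z_\zeta)\in\LL^2(0,\ell)^2$. Cut the interval at $m\ge1$ arbitrary
points. At each cut, the left piece has input $z_t$ and output $z_\zeta$, and
the right piece has input $-z_\zeta$ and output $z_t$. The coupling at each cut
is $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

The eigenvalues of $A_c$ are simple, and the eigenvectors
$(i\sin\omega\zeta,\cos\omega\zeta)$, $\omega\in\frac\pi\ell\mathbb Z$, form an
orthogonal basis. Each has $\|x\|^2=\ell$ and $\|u\|^2=\|y\|^2=m$. Therefore
\[
W=w\,\id,\qquad w=\frac1{2\lambda}\Bigl(1+(1+\lambda^2)\frac m\ell\Bigr).
\]
For every nonzero $\xi\in\dom(A_c)$ and every $v_0\in\LL^2$ we obtain
$k_\eps(T)\sim(1-\eps^2)wT$, wherever the cuts are placed. The asymptotically
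best parameter is $\lambda=\sqrt{1+\ell/m}$, which differs from the matched
impedance $\lambda=1$. It gives $w=\frac m\ell\sqrt{1+\ell/m}$.

Since $A$ has compact resolvent, Theorem~\ref{thm:half}\,(i) holds. This is due
to the fact that \eqref{eq:iter} also iterates on the state. The Robin--Robin
method, which exchanges only interface data, has the symbol $\Sigma$. For two
pieces of length one and $\lambda=1$ we have $G(p)=\diag(\coth p,\tanh p)$, so
$\Sigma(p)$ is $\e^{-2p}$ times a constant unitary matrix. That method only
delays the error and does not converge uniformly on the half-line.

\subsection{Wave equation on an L-shaped domain}

Take the decomposition of \cite[Sec.~6.2]{FJRS} with zero external force. Here
$U$ is infinite-dimensional, and $A_c$ is the wave operator on the whole domain.
By Rellich's theorem its part in $(\ker A_c)^\perp$ has compact resolvent. So
all orbits are relatively compact, and Theorems \ref{thm:cutoff} and
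\ref{thm:opt} apply.

For unit coefficients and no damping, let $\omega^2$ be a simple eigenvalue of
the negative Laplacian with the given mixed boundary conditions, and let
$\varphi$ be an eigenfunction with $\LL^2$-norm one. The mode
$\e^{i\omega t}\varphi$ has $\|x\|^2=2\omega^2$, and its cost in iterations per
unit time is
\[
w=\frac1{2\lambda}+\frac{1+\lambda^2}{4\lambda}
\Bigl(\|\varphi\|_{1/2}^2+\omega^{-2}\|\partial_n\varphi\|_{-1/2}^2\Bigr).
\]
The two norms are the mutually dual trace norms chosen on the interface.

\subsection{A coupled wave-heat system}

For the system with Coleman--Gurtin law in \cite[Sec.~6.1]{FJRS} we have
$U=\C^2$. Under the hypotheses on the memory kernel made by Dell'Oro, Paunonen
and Seifert \cite{DePaSe}, the coupled system generates a contraction semigroup
with $\|\e^{tA_c}\xi\|=O(t^{-2})$ for $\xi\in\dom(A_c)$. So there are no
undamped modes, and $v\in\LL^2([0,\infty);Z)$ for $\xi\in\dom(A_c^2)$. For such
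$\xi$ and any square integrable $v_0$, Theorem~\ref{thm:half} gives $x_k\to x$
uniformly on $[0,\infty)$. The number of iterations needed for a prescribed
accuracy of the state is thus bounded independently of the window.

\subsection{A lossless system without dispersion}

Fix $\lambda>0$ and $\tau\in(0,2\lambda)$. For the standard feedback
$N_c=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, the matrix $K$
has the eigenvalue $\gamma=\frac{1+i\lambda}{1-i\lambda}$. The function
$G_0\coloneqq\beta(\bar\gamma\sigma_\tau)$ has positive real part on $\C_+$ and
is bounded on $[1,\infty)$. By the Herglotz representation there is a positive
measure $\rho$ on $\R$ with
\[
G_0(p)-G_0(1)=\int\Bigl(\frac1{p-ir}-\frac1{1-ir}\Bigr)\dd\rho(r),\qquad
\Re G_0(1)=\int\frac{\dd\rho(r)}{1+r^2}.
\]
On the pairs $\vek xu\in\LL^2(\rho)\times\C$ with $irx+u\in\LL^2(\rho)$ define
\[
A\&B\vek xu=irx+u,\qquad
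y=C\&D\vek xu=\int\Bigl(x(r)-\frac u{1-ir}\Bigr)\dd\rho(r)+G_0(1)u .
\]
This is a system node with transfer function $G_0$. It is lossless, since both
$\Re\langle irx+u,x\rangle$ and $\Re(y\bar u)$ equal $\int\Re(x\bar u)\dd\rho$.
Couple two copies by $N_c$. Then $\Sigma=\bar\gamma\sigma_\tau K$ has the
eigenvalue $\sigma_\tau$, so \eqref{eq:exc} holds with $\omega_0=0$. Hence, for
$\xi=0$ and a suitable square integrable $v_0$, the states $x_k$ converge to
zero uniformly on every bounded window, by \cite[Thm.~2.4]{FJRS}, but not
uniformly on $[0,\infty)$.

\end{document}
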